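\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{defn}{Definition}
\newtheorem{te}{Theorem}
\newtheorem{lema}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\G}{\mathcal{G}}

\begin{document}
\title{Memories Made Reliable by Unreliable Components: Bit Flipping with Column Weight Three and Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask whether random faults in the correcting circuit of a memory can increase the fraction of adversarial faults that it tolerates. The memory considered stores a low-density parity-check codeword and applies one round of parallel bit flipping per cycle. For column weight $\gamma\in\{3,4\}$, fixed row weight $\rho>\gamma$ and almost all codes of large length $n$ in Gallager's ensemble, the answer is yes. Without random faults, an adversary who flips $2\rho+1$ registers per cycle can replace the stored codeword by any other. If the components also fail independently, and the largest of their failure probabilities is a sufficiently small $p>0$, then the memory withstands $\alpha n$ adversarial flips per cycle for an exponentially long time, for $\alpha$ up to a threshold of exact order $p$. For $\alpha$ below a small multiple of $p$, the error exponent is shown to be $\Theta(\min\{p/\alpha,\ln(1/p)\})$. On suitable expanders of girth at least ten, a fixed periodic schedule of deliberate errors can take the place of the random faults.
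\end{abstract}

\section{Introduction}
A memory whose registers suffer transient faults must be refreshed, and the gates that refresh it are as fallible as the registers. Guarantees for such memories are usually obtained by treating every fault as a cost. One shows that a perfect correcting circuit removes errors at a certain rate, and subtracts the errors introduced by the faulty gates. In this paper, we study memories for which this accounting gives the wrong answer. They lose their contents when the correcting circuit is perfect and keep them when it is faulty.

The study of faulty circuits goes back to von Neumann \cite{vn}. Taylor \cite{taylor} and Kuznetsov \cite{kuz} used the low-density parity-check (LDPC) codes of Gallager \cite{gallager} to build reliable memories of bounded redundancy. Chilappagari and Vasic \cite{cv} analyzed a simpler architecture, which applies one round of parallel bit flipping per cycle. Building on Sipser and Spielman \cite{ss}, they proved that it tolerates a constant fraction of adversarial faults if the Tanner graph expands by a factor larger than $3\gamma/4$, where $\gamma$ is the column weight. They handled independent faults by regarding them as adversarial, so that gate faults always reduce the guaranteed tolerance to register faults. The required expansion is available only for $\gamma\geq5$, which leaves out the cheapest memories. The same authors later proved that for $\gamma=3$ a perfect parallel bit flipping decoder cannot correct a constant fraction of worst case errors \cite{cv3}. Other fault-free decoders do correct a constant fraction at small column weight \cite{burshtein,viderman}. Faulty decoders of small column weight have been studied by density evolution \cite{varshney}, which describes a fixed number of iterations as the length grows.

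The idea that randomness helps a decoder to leave a trapping set is well established. It underlies the decoders of Miladinovic and Fossorier \cite{mf} and of Sundararajan \textit{et al.} \cite{swb}. The closest work to ours is that of Vasi\'c \textit{et al.} \cite{vibr} and Ivani\v{s} and Vasi\'c \cite{iv}, who found that gate faults can supply this randomness in decoders and memories, an effect described as stochastic resonance. Their evidence comes from simulation and from the analysis of particular codes and error patterns. To our knowledge, it has not been asked whether the effect changes the \emph{fraction} of worst case faults that a long memory can sustain.

There are related results in probability and physics. Expanding LDPC codes retain information under thermal dynamics because of energy barriers \cite{ms,hgl}, but these arguments use detailed balance, which is not available for the memory of \cite{cv}. Chatterjee and Durrett \cite{cd} showed that a threshold contact process on a random regular graph dies out from low density. In that process noise removes errors but never creates them. Ding and Huang \cite{dh} proved that the noisy majority vote process is not ergodic on infinite regular trees of degree at least three. There the graph has no cycles and there is no adversary.

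We subject the memory of \cite{cv}, unchanged, to both kinds of fault at once. Components fail independently, $p$ being the largest of the failure probabilities, and an adversary flips up to $\alpha n$ of the $n$ registers in each cycle. For $\gamma\in\{3,4\}$, fixed row weight $\rho>\gamma$, almost all long codes in Gallager's ensemble and sufficiently small $p$, we prove the following.
\begin{itemize}
\item The largest tolerable $\alpha$ is $\Theta(p)$. At $p=0$, a constant number of flips per cycle destroys the data, whatever decoder is used to read the memory.
\item For $p>0$ and $\alpha$ below a small multiple of $p$, the error exponent is $\Theta(\min\{p/\alpha,\ln(1/p)\})$.
\end{itemize}
The implied constants depend only on $\gamma$ and $\rho$. The random faults may be confined to the gates, and the adversary may know all of them in advance. The case $\alpha=0$ extends the exponential reliability proved in \cite{cv} for independent faults to column weights three and four.

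Section \ref{system} describes the codes, the memory and the failure model. Section \ref{main} proves that the faulty memory is reliable. Section \ref{converse} gives the matching attack. Section \ref{deliberate} replaces random faults by scheduled ones, and Section \ref{discussion} discusses what remains open.

\section{The System Description}\label{system}
\subsection{LDPC Codes and Expanders}
Let $\G$ be a Tanner graph without parallel edges, with $n$ variables of degree $\gamma$ and $n\gamma/\rho$ checks of degree $\rho$. Unless stated otherwise,
\[
\gamma\in\{3,4\},\qquad \rho>\gamma,\qquad \Delta=\gamma\rho .
\]
The code has rate at least $1-\gamma/\rho>0$. We say that a check \emph{contains} its neighbors, and write $N(S)$ for the set of checks containing a member of $S$. Two distinct variables are \emph{adjacent} if some check contains both. Distances between variables refer to this adjacency, so at most $\Delta^d$ variables lie within distance $d$ of a given one. Let $Z$ be the set of variables that lie on a cycle of $\G$ of length at most eight.

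\begin{defn}
$\G$ is a $(\gamma,\rho,\theta,\delta)$ \emph{expander} if $|N(S)|\geq\delta|S|$ for all sets $S$ of at most $\theta n$ variables. For $0<\theta\leq1$, it is \emph{$\theta$-good} if it is a $(\gamma,\rho,\theta,\gamma-31/30)$ expander and $|Z|\leq\sqrt n$.
\end{defn}

In a $\theta$-good graph, a nonempty set $S$ of at most $\theta n$ variables has $|N(S)|>\gamma|S|/2$, so some check contains exactly one of its members. Hence the minimum distance exceeds $\theta n$.

A graph is \emph{layered} if its checks can be divided into $\gamma$ layers so that every variable has one check in each layer. In Gallager's ensemble \cite{gallager}, $\rho$ divides $n$ and the layers are independent uniformly random partitions of the variables into checks of size $\rho$. The next lemma is standard.

\begin{lema}\label{random}
For every $\eta>0$ there is $\theta>0$ such that, with probability tending to one, a graph from Gallager's ensemble is a $(\gamma,\rho,\theta,\gamma-1-\eta)$ expander with $|Z|\leq\sqrt n$.
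\end{lema}
\begin{IEEEproof}
Fix a set $S$ of $s\leq n/(2\rho)$ variables and expose its $\gamma s$ edges one at a time. Each reaches a check already seen with conditional probability at most $2\rho s/n$. If $|N(S)|<(\gamma-1-\eta)s$, this happens more than $(1+\eta)s$ times. The probability that some set of size $s$ fails to expand is therefore at most
\[
\binom ns2^{\gamma s}\Big(\frac{2\rho s}{n}\Big)^{(1+\eta)s}\leq\Big[e\,2^\gamma(2\rho)^{1+\eta}(s/n)^\eta\Big]^s .
\]
Choose $\theta\leq1/(2\rho)$ so that the bracket is at most $1/2$ for $s\leq\theta n$. The sum over $1\leq s\leq\theta n$ then tends to zero by dominated convergence. The expected number of cycles of length $2k$ is at most $(n\gamma)^k(\rho/(n-2k))^k=O(1)$ for $k\leq4$, so Markov's inequality gives the bound on $|Z|$.
\end{IEEEproof}

\subsection{The Memory Architecture}
The architecture is that of \cite{cv}. A codeword is written into $n$ registers at time $0$. In every cycle, all registers are updated simultaneously as follows.

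\textbf{Algorithm A}
\begin{itemize}
\item Each check $c$ of a variable $v$ sends $v$ an estimate, the modulo two sum of the other variables in $c$.
\item If more than $\gamma/2$ of the estimates agree, $v$ takes their value. Otherwise $v$ keeps its value.
\end{itemize}

Each estimate is computed by its own tree of $\rho-2$ two input XOR gates, and the second step is performed by a majority gate. Thus each variable owns one register, one majority gate and $\gamma(\rho-2)$ XOR gates. We call these its \emph{components}. There are at most $\Delta$ of them.

\subsection{The Failure Model}
A cycle consists of an update followed by a storage interval. In each cycle, every register, XOR gate and majority gate \emph{fails} with probability $p_m$, $p_\oplus$ and $p_\gamma$ respectively, independently over components and cycles. A failure inverts the stored bit or the gate output. We put
\[
p=\max\{p_m,p_\oplus,p_\gamma\}.
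\]
At the end of each cycle, an adversary \emph{flips} at most $\alpha n$ registers, where $0\leq\alpha\leq1$. The adversary may know the codeword and all past and future failures. A gate affects only the variable that owns it, so adversarial gate faults can be simulated by flips. In particular, the adversarial model of \cite{cv}, with fractions $\alpha_m,\alpha_\oplus,\alpha_\gamma$, is covered by $\alpha=\alpha_m+\gamma(\rho-2)\alpha_\oplus+\alpha_\gamma$.

A \emph{memory failure} occurs if, at the end of a cycle, a reliable minimum distance decoder would not return the original codeword. Let $P_f(L)$ be the probability of a memory failure in the first $L$ cycles, maximized over the codeword and the adversary. For $p>0$ our bounds are expressed through
\[
\Lambda=\min\{p/\alpha,\ \ln(1/p)\},
\]
where $p/0=\infty$. We use the following consequence of the union bound. Among at most $n$ independent events, each of probability at most $q$,
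\begin{equation}\label{tail}
\Pr(\text{at least $y$ events occur})\leq(enq/y)^y\qquad(y>0).
\end{equation}

\section{Analysis of the Memory System}\label{main}
We enclose the corrupt variables in a set from which an isolated failure cannot make them spread. By expansion, this set has many leaves or many unbranched paths. Algorithm A clears the leaves, and two well timed failures clear a path. Harmful failures thus have to be close in both space and time, which happens at a rate of order $p^2$ per variable. Helpful failures may be about $1/p$ cycles apart, and they occur at a rate of order $p$.

\subsection{Windows, Faults and Probes}
Fix a \emph{window} of $K$ consecutive cycles, numbered $1,\ldots,K$, together with all failures and flips in it. The argument is deterministic until Section \ref{prob}. A variable is \emph{corrupt}, and an estimate is \emph{wrong}, if it differs from the corresponding bit of the original codeword. Let $E_t$ be the set of corrupt variables at the end of cycle $t$, and $E_0$ the set at the start of the window.

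A \emph{fault} is a pair $(v,t)$, $1\leq t\leq K$, such that a component of $v$ fails in cycle $t$. Adversarial flips are not counted as faults in this section. If $(v,t)$ is not a fault and $v$ is not flipped in cycle $t$, then $v$ needs at least two wrong estimates to be corrupt. In that case
\begin{equation}\label{rule}
v\in E_t\ \Longrightarrow\ \text{at least two checks of $v$ contain a member of }E_{t-1}\setminus\{v\}.
\end{equation}

\begin{defn}
A fault $(v,t)$ is \emph{isolated} if $t\leq K-2$ and there is no other fault $(v',t')$ with $|t-t'|\leq1$ and $v'$ within distance $3$ of $v$.
\end{defn}

\begin{defn}\label{probe}
Let $c$ be a check of $v$. A \emph{probe} of $(v,c)$ is a pair of cycles $3\leq t_1<t_2\leq K-4$, with $t_2-t_1$ odd and at least $5$, for which the following holds. During cycles $t_1-2,\ldots,t_2+4$, the components of the variables within distance $4$ of $v$ suffer exactly two failures. These occur in cycles $t_1$ and $t_2$, in the same component of $v$, which is its register, its majority gate, or an XOR gate of its estimate from $c$. The variable $v$ is \emph{probed} if $(v,c)$ has a probe for every check $c$ of $v$.
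\end{defn}

The \emph{exceptional set} $B$ of the window consists of $Z$, the variables flipped by the adversary, the variables with a fault that is not isolated, and the variables that are not probed.

\subsection{Confinement of Errors}
\begin{defn}
A set $U$ of variables is \emph{closed} if
\[
|N(X)\setminus N(U)|\geq(\gamma-1)|X|
\]
for every set $X$ of at most three variables outside $U$. The set $U$ \emph{confines} the errors at time $t$ if every $w\in E_t\setminus U$ satisfies one of the following:
\begin{itemize}
\item[(a)] $(w,t)$ is an isolated fault;
\item[(b)] $w$ has a check in $N(U)$, and $w$ is adjacent to some $v\notin U$ for which $(v,t-1)$ is an isolated fault.
\end{itemize}
\end{defn}

\begin{lema}\label{confine}
If a closed set $U\supseteq B$ confines the errors at time $s$, then it confines them at all times $s\leq t\leq K$, and $E_K\subseteq U$.
\end{lema}
\begin{IEEEproof}
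Suppose that $U$ confines the errors at time $t<K$, and let $x\in E_{t+1}\setminus U$. Since $x\notin B$, it is not flipped, and if $(x,t+1)$ is a fault then (a) holds. Otherwise, by (\ref{rule}), $x$ has distinct checks $c_1,c_2$ containing variables $w_1,w_2\in E_t\setminus\{x\}$. As $U$ is closed, at most one check of $x$ lies in $N(U)$. We may assume $c_1\notin N(U)$, so that $w_1\notin U$.

Suppose that also $c_2\notin N(U)$. Then $w_2\notin U$, and $w_1\neq w_2$ because $x\notin Z$. If one of $w_1,w_2$ satisfied (a), the other would supply a different fault within distance $3$ of it in cycle $t$ or $t-1$, contradicting isolation. So both satisfy (b). Of the $3\gamma$ edges leaving $X=\{x,w_1,w_2\}$, at least two go to $N(U)$, at least two go to $c_1$ and at least two go to $c_2$. Hence $|N(X)\setminus N(U)|\leq3\gamma-4$, which is impossible for a closed set.

Therefore $c_2\in N(U)$. If $w_1$ satisfied (b), the same count for $X=\{x,w_1\}$ would give $|N(X)\setminus N(U)|\leq2\gamma-3$, which is again impossible. So $w_1$ satisfies (a) at time $t$, and $x$ satisfies (b) at time $t+1$.

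Finally, no fault in cycle $K-1$ or $K$ is isolated, so confinement at time $K$ means that $E_K\subseteq U$.
\end{IEEEproof}

\subsection{Removal of Errors}
Given a set $U$, call a check \emph{shared} if it contains at least two members of $U$.

\begin{defn}
A \emph{leaf} of $U$ is a member with at most one shared check. A \emph{thread} of $U$ is a sequence of five distinct members $u_{-2},\ldots,u_2$, each with exactly two shared checks, such that for $-2\leq i\leq1$ some check contains $u_i$, $u_{i+1}$ and no other member of $U$. These four checks are the \emph{links} of the thread. A \emph{piece} is a leaf or a thread, regarded as a set. Its \emph{center} is the leaf itself or $u_0$.
\end{defn}

\begin{lema}\label{erode}
Let $U\supseteq E_0\cup B$ be closed, and let $P$ be a piece of $U$ disjoint from $B$. Then $E_K\subseteq U\setminus P$.
\end{lema}
\begin{IEEEproof}
Let $v$ be the center of $P$. Let $c$ be the link between $u_0$ and $u_1$ if $P$ is a thread, and any check of $v$ otherwise. Take a probe $(t_1,t_2)$ of $(v,c)$ and put $s=t_2+4$. By Lemma \ref{confine}, $U$ confines the errors throughout the window. A member of $E_t\setminus U$ adjacent to $P$ would thus require a fault in cycle $t$ or $t-1$ at a variable outside $U$ and within distance $4$ of $v$. Hence
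\begin{equation}\label{quiet}
\text{no member of $E_t\setminus U$ is adjacent to $P$}\qquad(t_1-1\leq t\leq s).
\end{equation}

\emph{Step 1: $E_s\cap P=\emptyset$.} For a leaf this follows from (\ref{rule}) and (\ref{quiet}). For a thread, let $e_i(t)$ be $1$ if $u_i\in E_t$ and $0$ otherwise. By (\ref{quiet}), in cycles $t_1,\ldots,s$ only the two shared checks of $u_i$ can contain another corrupt variable, and in a link that variable must be the neighbor of $u_i$ on the thread. So, for $t_1\leq t\leq s$ and $(i,t)\notin\{(0,t_1),(0,t_2)\}$,
\begin{equation}\label{spread}
e_i(t)\leq e_j(t-1)\qquad\text{whenever }|i-j|=1 .
\end{equation}
For $\gamma=4$, two wrong estimates produce only a tie, and (\ref{spread}) holds for $j=i$ as well.

Let $t\in\{t_1,t_2\}$. Without the failure in cycle $t$, the value of $e_0(t)$ would be
\[
f=\begin{cases}e_{-1}(t-1)\,e_1(t-1),&\gamma=3,\\ e_{-1}(t-1)\,e_0(t-1)\,e_1(t-1),&\gamma=4.\end{cases}
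\]
If $f=1$, the failure makes $e_0(t)=0$. Indeed, it either inverts the result or corrects one of exactly two wrong estimates.

Let $\gamma=4$ and $t=t_2$. If $f=0$, then (\ref{spread}) gives $e_{-1}(t_2)=0$ or $e_1(t_2)=0$. So in either case some $e_i(t_2)$ vanishes. In the next four cycles this zero persists and spreads to the whole thread.

Let $\gamma=3$ and $t\in\{t_1,t_2\}$. If $f=0$, then (\ref{spread}) gives $e_{-2}(t)=0$ or $e_2(t)=0$. So in either case $e_i(t)=0$ for some even $i$. Any two even indices, equal or not, are joined by a walk of length four on the thread. Therefore $e_i(t+4)=0$ for all even $i$. With $t=t_2$, this clears the even indices at time $s$. With $t=t_1$, we continue to apply (\ref{spread}). For $t_1+4\leq t'\leq s$, the even indices are clear when $t'-t_1$ is even, and the odd indices are clear when $t'-t_1$ is odd. The excluded pair $(0,t_2)$ is not used here, because $t_2-t_1$ is odd. Since $s-t_1$ is odd, the odd indices are also clear at time $s$.

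\emph{Step 2: $U'=U\setminus P$ is closed.} Let $X$ be a set of at most three variables outside $U'$, and put $X_1=X\cap P$ and $X_2=X\setminus U$. We claim that $N(X_1)\setminus N(U')$ has at least $(\gamma-1)|X_1|$ elements. This is clear for a leaf. In a thread, each member of $X_1$ has $\gamma-2$ checks that are not shared. We also assign to it its link in the direction of a fixed member of $P\setminus X_1$, and these links are distinct. This proves the claim. The checks just counted lie in $N(U)$, and $N(X_2)\setminus N(U)$ supplies at least $(\gamma-1)|X_2|$ more.

\emph{Step 3.} By Step 1, $E_s\setminus U'=E_s\setminus U$. By (\ref{quiet}), a member of this set that has a check in $N(U)$ has that check in $N(U')$. So $U'$ confines the errors at time $s$. It is closed and contains $B$, and Lemma \ref{confine} gives $E_K\subseteq U'$.
\end{IEEEproof}

\begin{lema}\label{count}
If $|N(U)|\geq(\gamma-31/30)|U|$, then $U$ has at least $|U|/34-|Z|$ pairwise disjoint pieces.
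\end{lema}
\begin{IEEEproof}
Let $H$ be the subgraph of $\G$ induced by $U$ and its shared checks. Its number of edges minus its number of nodes is $\gamma|U|-|N(U)|-|U|\leq|U|/30$. Hence the sum of $\deg-2$ over its nodes is at most $|U|/15$. The nodes of degree at most one are the leaves. Let $\lambda$ be their number, and let $\sigma$ be the sum of $\deg-2$ over the nodes of degree at least three. Then
\[
\sigma\leq|U|/15+2\lambda .
\]
There are at most $\sigma$ nodes of degree at least three, and their degrees sum to at most $3\sigma$.

The nodes of degree two induce disjoint paths and cycles. Each path is attached to the other nodes by two edges, so there are at most $(3\sigma+\lambda)/2$ paths. From each path or cycle with $k$ variables, take $\lfloor k/5\rfloor$ disjoint threads, and let $\mu$ be the total number taken. For a path, $k\leq5\lfloor k/5\rfloor+4$. For a cycle, either $k\leq9\lfloor k/5\rfloor$, or $k\leq4$ and its variables lie in $Z$. Therefore
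\[
|U|\leq\lambda+\sigma+2(3\sigma+\lambda)+9\mu+|Z|\leq\tfrac7{15}|U|+17\lambda+9\mu+|Z| .
\]
It follows that $17(\lambda+\mu)\geq|U|/2-|Z|$.
\end{IEEEproof}

\subsection{Contraction over a Window}
Enlarging a set until it is closed may multiply its size by a constant. We therefore measure progress by the potential
\[
\Phi(U)=|N(U)|-(\gamma-4/3)|U| ,
\]
which this enlargement does not increase. Similar closures of sets in expanders are used in proof complexity \cite{ar}, and $\Phi$ has the form of Hrushovski's predimension \cite{hr}. Adding a variable increases $\Phi$ by at most $4/3$. In a $\theta$-good graph,
\begin{equation}\label{phi}
\tfrac3{10}|U|\leq\Phi(U)\leq\tfrac43|U|\qquad\text{for }|U|\leq\theta n .
\end{equation}
Call $W$ an \emph{envelope} if $|W|\leq\theta n/4$ and $\Phi(W)\leq\theta n/16$. Put $\beta=\theta/5000$.

\begin{lema}\label{contract}
Let $\G$ be $\theta$-good with $\theta n\geq4$. Suppose that $E_0$ is contained in an envelope $W$ and that $|B|\leq\beta n$. Then $E_K$ is contained in an envelope $W'$ with
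\begin{equation}\label{drift}
\Phi(W')\leq\tfrac{135}{136}\,\Phi(W)+2|B| .
\end{equation}
Moreover, $|E_t|\leq\theta n/2$ whenever cycles $t-1$ and $t$ each have at most $\theta n/(4\Delta)$ faults.
\end{lema}
\begin{IEEEproof}
Start with $U=W\cup B$. While $U$ is not closed, add to it a set $X$ that violates the definition. Since $|X|\leq3$,
\[
|N(X)\setminus N(U)|\leq(\gamma-1)|X|-1\leq(\gamma-4/3)|X| ,
\]
so $\Phi$ does not increase. At every stage,
\[
\Phi(U)\leq\Phi(W)+\tfrac43|B|<0.063\,\theta n .
\]
Initially $|U|\leq\theta n$. Whenever this holds, (\ref{phi}) gives $|U|\leq\theta n/4$, and the next set has size at most $\theta n/4+3\leq\theta n$. The process therefore ends with a closed set $U\supseteq E_0\cup B$ of size at most $\theta n/4$.

By Lemma \ref{confine}, every member of $E_t\setminus U$ has a fault in cycle $t$ or is adjacent to a variable with a fault in cycle $t-1$. A variable is adjacent to at most $\Delta-1$ others. This proves the last assertion.

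By Lemma \ref{count} and $Z\subseteq B$, there are at least $|U|/34-2|B|$ disjoint pieces of $U$ that avoid $B$. Remove them from $U$ to obtain $W'$. Lemmas \ref{confine} and \ref{erode} give $E_K\subseteq W'$. A check disappears from $N(U)$ if all its members in $U$ belong to one removed piece. A leaf has at least $\gamma-1$ such checks, and a thread has at least $5(\gamma-2)+4$. So each leaf lowers $\Phi$ by at least $1/3$ and each thread by at least $2/3$. Using (\ref{phi}),
\[
\Phi(W')\leq\Phi(U)-\frac{|U|}{102}+\frac23|B|\leq\frac{135}{136}\,\Phi(U)+\frac23|B| ,
\]
which gives (\ref{drift}). Since $2\beta\leq\theta/(16\cdot136)$, the set $W'$ is an envelope.
\end{IEEEproof}

\subsection{The Probability of Memory Failure}\label{prob}
It remains to choose a window long enough for most variables to be probed, and short enough for most to escape both the adversary and the faults that are not isolated.

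\begin{te}\label{positive}
Let $\gamma\in\{3,4\}$, $\rho>\gamma$ and $0<\theta\leq1$. There are positive constants $\kappa,\Lambda_0,n_0$, depending only on $\gamma,\rho,\theta$, with the following property. Let $\G$ be $\theta$-good, $n\geq n_0$, $p>0$ and $\Lambda\geq\Lambda_0$. Then, with probability at least $1-Le^{-\kappa\Lambda n}$, at most $\theta n/2$ variables are corrupt at the end of each of the first $L$ cycles, whatever the adversary does. In particular,
\[
P_f(L)\leq L\,e^{-\kappa\Lambda n}.
\]
\end{te}
\begin{IEEEproof}
Note that $p\leq e^{-\Lambda}$, so $p$ is as small as we wish when $\Lambda_0$ is large. Divide time into windows of length
\[
K=\big\lfloor\min\{\beta/(3\alpha),\ p^{-3/2}\}\big\rfloor .
\]
The adversary flips at most $\beta n/3$ variables in a window, and $|Z|\leq\beta n/3$ for large $n$. Since $p^{-1/2}\geq\ln(1/p)$, we have $pK\geq\beta\Lambda/3-1$. Fix a window and a variable $v$.

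Each pair $(v',t')$ is a fault with probability at most $\Delta p$, independently of the others. So the probability that $v$ has a fault that is not isolated is at most
\begin{equation}\label{q1}
2\Delta p+K\cdot3\Delta^3(\Delta p)^2\leq5\Delta^5\sqrt p\leq5\Delta^5e^{-\Lambda/2}.
\end{equation}

Next fix a check $c$ of $v$. Among the components allowed in Definition \ref{probe}, choose one, $g$, whose failure probability is $p$. The variables within distance $4$ of $v$ own at most $J=\Delta^5$ components. Let $h=\lfloor1/(Jp)\rfloor$, and take $\Lambda_0$ so large that $h\geq40$. In a block of $h$ cycles, consider the pairs $(t_1,t_2)$ with $t_2-t_1$ odd and at least $5$, and with $t_1-2,\ldots,t_2+4$ inside the block. There are at least $(h-11)^2/4\geq h^2/8$ of them. For each pair, consider the event that $g$ fails in cycles $t_1$ and $t_2$ and that these components suffer no other failure in the block. It has probability at least $p^2(1-p)^{Jh}\geq p^2/4$. The events are disjoint, so the block contains a probe of $(v,c)$ with probability at least
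\[
h^2p^2/32\geq\pi_0:=1/(128J^2).
\]
The window contains $\lfloor K/h\rfloor\geq pK-1$ disjoint blocks. Hence $v$ is not probed with probability at most
\begin{equation}\label{q2}
\gamma\exp\big(-\pi_0(\beta\Lambda/3-2)\big).
\end{equation}

Call $v$ \emph{bad} if it is not probed or has a fault that is not isolated. By (\ref{q1}) and (\ref{q2}), this has probability at most $q=C_1e^{-\kappa_1\Lambda}$, where $C_1,\kappa_1>0$ depend only on $\gamma,\rho,\theta$. The event is determined by the failures within distance $4$ of $v$. By greedy coloring, divide the variables into $\Delta^8$ classes within which all distances exceed $8$. In each class the events are independent. With $\zeta=\beta/(3\Delta^8)$, (\ref{tail}) gives
\[
\Pr(\text{a given window has more than $\beta n/3$ bad variables})\leq\Delta^8(eq/\zeta)^{\zeta n}.
\]
It also gives
\[
\Pr(\text{a given cycle has more than $\theta n/(4\Delta)$ faults})\leq(4e\Delta^2p/\theta)^{\theta n/(4\Delta)}.
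\]
For suitable $\kappa,\Lambda_0,n_0$, the two bounds sum to at most $e^{-\kappa\Lambda n}$.

The first $L$ cycles meet at most $L$ windows. With probability at least $1-Le^{-\kappa\Lambda n}$, neither event occurs for any of these windows or cycles. This condition involves only the random failures, and it implies $|B|\leq\beta n$ in each of these windows for every sequence of flips. Starting from the empty envelope, we apply Lemma \ref{contract} to one window after another. The number of corrupt variables stays at most $\theta n/2$, which is less than half the minimum distance.
\end{IEEEproof}

\section{Limits on the Tolerable Fraction of Faults}\label{converse}
The trapping sets of \cite{cv3} stop the bit flipping decoder, but a better decoder would still recover the data from them. We now show that, in a layered graph, the adversary can lead the memory all the way to another codeword. The bounds below therefore hold for every read-out decoder that leaves codewords unchanged. The adversary needs no knowledge of future failures.

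\begin{te}\label{negative}
Let $\G$ be layered, with $\gamma\in\{3,4\}$ and $\rho>\gamma$.
\begin{enumerate}
\item If $p=0$ and $b\geq1$ is an integer, an adversary with $2\rho+b$ flips per cycle can replace the stored codeword by any other within $\lceil n/b\rceil$ cycles.
\item If $\alpha\geq11\Delta p$ and $\alpha n\geq4\rho+2$, then $P_f(n)\geq1-n2^{-\alpha n/2}$.
\item If $0<p\leq1/2$, and either $\alpha=0$ or $\alpha n\geq4\rho+2$, then $P_f(n)\geq e^{-6\Delta\Lambda n}$.
\end{enumerate}
\end{te}
\begin{IEEEproof}
1) Let $S$ be the set on which the stored and the target codewords differ. Form a multigraph whose vertices are the checks of the first two layers, with an edge for each member of $S$ joining its two checks in those layers. Every degree is even, so the edges decompose into closed trails. List $S$ along these trails, one trail after another, and let $S_j$ consist of the first $j$ variables.

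Suppose that the set of corrupt variables is $S_j$. At most two checks of the first two layers are unsatisfied, namely the ends of the unfinished trail. A variable contained in neither has two satisfied checks. At most $\gamma-2\leq\gamma/2$ of its estimates then differ from its present value, and it keeps that value. So the update changes at most $2\rho$ variables. The adversary undoes these changes and flips the next $b$ variables of the list, or all that remain. Within $\lceil n/b\rceil$ cycles the set of corrupt variables is $S$.

2) Since $\lfloor\alpha n/2\rfloor\geq2\rho+1$, half of the budget suffices for the attack with $b=1$. The other half undoes the effect of the random failures, provided that they involve at most $\alpha n/2$ variables in each cycle. By (\ref{tail}), a given cycle violates this condition with probability at most $(2e\Delta p/\alpha)^{\alpha n/2}\leq2^{-\alpha n/2}$.

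3) If $\alpha>0$, use the attack with $b=\lfloor\alpha n\rfloor-2\rho\geq\alpha n/2$. It takes at most $\min\{n,3/\alpha\}$ cycles. No component fails during this time with probability at least
\[
(1-p)^{3\Delta n/\alpha}\geq e^{-6\Delta np/\alpha}.
\]
For any $\alpha$, the failures alone can also produce another codeword in the first cycle. For each $v\in S$, let its register, its majority gate, or one XOR gate in each of its estimates fail, using a type whose failure probability is $p$. Let no other component fail. Each component behaves as prescribed with probability at least $p$, so this event has probability at least $p^{\Delta n}$. The larger of the two bounds is at least $e^{-6\Delta\Lambda n}$.
\end{IEEEproof}

For a sequence of graphs with $n\to\infty$ and fixed failure probabilities, call $\alpha$ \emph{tolerable} if $P_f(\lceil e^{\epsilon n}\rceil)\to0$ for some $\epsilon>0$. Let $\alpha^*$ be the supremum of the tolerable values. Theorems \ref{positive} and \ref{negative} combine as follows, where we take $\Lambda_0\geq1$.

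\begin{cor}\label{law}
Let $\gamma\in\{3,4\}$ and $\rho>\gamma$. For any sequence of layered $\theta$-good graphs and any fixed $0<p\leq e^{-\Lambda_0}$,
\[
p/\Lambda_0\leq\alpha^*\leq11\gamma\rho\,p .
\]
For fixed $0\leq\alpha\leq p/\Lambda_0$ and large $n$, the error exponent satisfies
\[
\kappa\Lambda-\frac{\ln n}n\leq-\frac1n\ln P_f(n)\leq6\gamma\rho\,\Lambda .
\]
\end{cor}

By Lemma \ref{random}, the corollary applies to almost all graphs in Gallager's ensemble, with $\theta$ depending only on $\gamma$ and $\rho$.

To see what it says about the correcting circuit, take $p_m=0$, so that only the adversary disturbs the registers, and fix a small $\alpha>0$. With perfect gates the data are lost in $O(1/\alpha)$ cycles. As the gates are made worse, the exponent stays zero up to $p=\alpha/(11\gamma\rho)$. It is of order $\ln(1/\alpha)$ at $p=\alpha\ln(1/\alpha)$, and it is at most $6\gamma\rho\ln(1/p)$ for all larger $p\leq1/2$. This is an asymptotic form of the resonance reported in \cite{iv}. For $\gamma\geq5$ the picture is different. On the expanders of \cite{cv}, Theorem 1 of that paper and (\ref{tail}) give an exponent of order at least $\ln(1/p)$ for all small $\alpha$ and $p$.

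Two further consequences concern the results of \cite{cv}. First, the constant $3/4$ in its adversarial theorem cannot be lowered in a statement valid for all $\gamma$. For $\gamma=4$ and every $\epsilon>0$, Lemma \ref{random} provides layered graphs with expansion $(3/4-\epsilon)\gamma$, and Theorem \ref{negative} applies to them. Second, cheaper memories are now covered under independent failures. With the majority gate complexity $2\gamma-1$ used as an example in \cite{cv}, the redundancy bound of that paper is $\gamma\rho^2/(\rho-\gamma)$, whose minimum is $4\gamma^2$ at $\rho=2\gamma$. This is $100$ for $\gamma=5$ and $36$ for $\gamma=3$.

\section{Deliberate Errors in Place of Random Faults}\label{deliberate}
Lemma \ref{contract} does not require the failures to be random. We may therefore produce them on purpose, by inverting registers according to a schedule driven by a reliable clock. Periodic perturbation of bit flipping decoders has been proposed before as a substitute for noise \cite{winstead}. Here it yields a worst case guarantee.

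\begin{te}\label{schedule}
Let $\gamma\in\{3,4\}$ and $\rho>\gamma$, and let $\G$ be a $(\gamma,\rho,\theta,\gamma-31/30)$ expander of girth at least ten, with $\theta n\geq8\Delta$. There is a schedule of register inversions, independent of the data and of period $K\leq12(\Delta^4+8\Delta/\theta)$, such that Algorithm A with this schedule and no random failures has the following properties.
\begin{enumerate}
\item If $\alpha\leq\theta/(5000K)$, no memory failure ever occurs.
\item Without an adversary, it turns any word within distance $\theta n/22$ of a codeword into that codeword at the end of $O(\log n)$ periods.
\end{enumerate}
\end{te}
\begin{IEEEproof}
Divide the variables into at most $\Delta^4$ classes within which all distances exceed $4$. Split these into classes of size at most $\theta n/(4\Delta)$. This can be done with at most $\Delta^4+8\Delta/\theta$ classes in total. Give each class a slot of twelve cycles, and invert its registers in the third and eighth cycles of the slot. Regard each period as a window and each inversion as a register failure.

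Every fault is isolated, every variable is probed, and $Z$ is empty. So $B$ consists only of the variables flipped by the adversary. In case 1), $|B|\leq\beta n$, and Lemma \ref{contract} applies to every window. In case 2), the initial set of errors is an envelope by (\ref{phi}), and $B$ is empty. By (\ref{drift}), the potential falls below $3/10$ after $O(\log n)$ windows. By (\ref{phi}), the envelope is then empty.
\end{IEEEproof}

Such graphs exist. In the standard regular ensemble the girth is at least ten with probability bounded away from zero \cite{db}, and the expansion argument of Lemma \ref{random} applies there as well. Thus parallel bit flipping, which cannot correct a constant fraction of errors for $\gamma=3$ \cite{cv3}, does so on these graphs once errors are added to it on a fixed schedule. On the same graphs, this decoder can replace the minimum distance decoder for reading the memory. It suffices to apply Theorem \ref{positive} with $\theta/11$ in place of $\theta$.

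\section{Discussion}\label{discussion}
For column weights three and four, the reliability of the bit flipping memory under independent failures cannot be obtained by treating those failures as adversarial. On Gallager's ensemble the memory tolerates no positive adversarial fraction by itself. Its whole tolerance is supplied by the random failures, and at low noise it is proportional to their rate.

We have determined orders of magnitude only. The constants in Theorem \ref{positive} are far too poor to predict the behavior of practical codes, and we do not know whether $\alpha^*/p$ has a limit as $p\to0$ with, say, $p_m=p_\oplus=p_\gamma$. Theorem \ref{positive} does not need layers, but our proof of Theorem \ref{negative} does. It would be of interest to know whether a bounded number of flips per cycle suffices to change the codeword in every regular graph of column weight three. Another question is whether the memory stays exponentially reliable at all noise levels for which it keeps a small error density on the infinite tree.

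\end{document}
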